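# Moving Expiring Data to $k$ Cloud Sites: A Competitive Ratio That Depends Only on $k$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geo-dispersed data must be gathered before processing, and retained data must be moved again whenever the gathering place changes. We study the online problem in which items of arbitrary volumes arrive and expire at unannounced times, the live data must occupy at most $k$ data centers, and a transfer costs volume times metric distance. Links and data centers are uncapacitated. We prove that for every $k$ there is a deterministic online algorithm whose cost is at most $f(k)$ times that of the offline optimum with the same $k$. The ratio does not depend on the number of data centers, the distances, the volumes, the lifetimes or the horizon. The function $f$ is a tower of height $O(k)$. Height $\Omega(k)$ is necessary even with randomization, because the problem contains generalized $\lceil k/2\rceil$-server. Our theorem thus extends the recent competitiveness theorem for generalized $k$-server to servers whose weight is the data they have collected. The proof establishes existence and gives no efficient implementation.**

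***Index Terms*—Cloud Computing, Data Migration, Online Algorithms, Generalized $k$-Server**

## I. Introduction

An application that analyzes data from many regions keeps its working set in a few data centers. New data must be shipped to one of them. When the sources shift, other data centers become attractive, but a switch means moving all the history that is still retained. The price of a switch therefore grows as data accumulate and falls as they expire.

Zhang *et al.* [1] formulated this problem for one aggregation site and sought online guarantees that hold at any system scale. The ratio of their lazy migration algorithm is proportional to the largest quotient between the worst and the best non-migration cost in a time slot. That quotient was 1.7 on their traces, but it is unbounded in general. Their second algorithm uses lookahead and has another input-dependent parameter.

This work asks whether the ratio can be made independent of both the system and the input, for any prescribed number $k$ of sites. With several sites, the cost of moving a site depends on which items were sent there and which of them have expired. The online and offline solutions then have different switching costs, and their states can differ in arbitrarily many items. We answer the question for transfer costs of the form volume times distance. Our contributions are the following.

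▷ For every $k$, we prove that a deterministic $f(k)$-competitive algorithm exists on every finite metric space (Theorem 2). It uses no extra sites, lookahead or knowledge of expiry times, and the bound has no additive term.

▷ We show that the best ratio is a tower of height $\Theta(k)$, for both deterministic and randomized algorithms (Theorems 2 and 3). The lower bound follows from a reduction and the bounds of [11].

▷ We deduce that generalized $k$-server remains competitive when a request offers each server a bounded set of points (Corollary 1).

Sec. II reviews related work and Sec. III defines the problem. Sec. IV analyzes a game used by the algorithm of Sec. V. Sec. VI proves the lower bound, and Sec. VII concludes.

## II. Related Work

In page migration [2], [3], a file of fixed size is moved toward its requests. Bartal *et al.* [4] treat several copies through relaxed task systems. Coester *et al.* [5] give an $O(k)$-competitive randomized algorithm for clustering with $k$ moving centers. In these models, the cost of moving a center does not depend on what it has served. Consistent clustering fixes the labels of arriving points [6] or counts changes of centers [7], and does not charge for transporting the points.

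In generalized $k$-server [8], each server has its own metric space. A request names one point per space, and some server must reach its point. Sitters and Stougie [9] proved competitiveness for $k=2$. The general case was recently settled by Bienkowski [10] and by Celli *et al.* [11], who also proved tower lower bounds.

We borrow three ideas from these two papers. From [11] we take the plan of tracking the posterior of a hidden solution, applying the minimax theorem, and tracking again to remove randomness. We also take from [11] the idea of a pool of probable locations; Lemma 6 is a version for balls. The game of Sec. IV is modeled on the splitting game of [10]. In addition, our loss function is the quantile loss [12], and the averaging in Lemma 6 resembles the Harmonic algorithm [13].

The theorems of [10], [11] concern a fixed number of servers with fixed metrics. Two new steps remove that restriction. First, arbitrarily many items are compressed into $N$ groups, at the price of an error probability $\varepsilon$ per group. Second, the groups are placed on $k$ sites by a rule whose error tolerance depends on $k$ but not on $N$. This independence is essential, because $N$ grows as $\varepsilon$ shrinks.

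## III. The $k$-Site Data Migration Problem

### A. System Model

The data centers form a finite metric space $(X,d)$, with closed balls $B(z,u)$. Time is slotted. An input $\sigma$ is a finite set of *items*. Item $i$ has a volume $w_i>0$, an origin $o_i\in X$, and a finite interval of slots in which it is *alive*. At the start of a slot, an online algorithm learns which items have just expired, and the volumes and origins of the new ones.

### B. Problem Formulation

**Decision variables.** A *schedule* gives each item alive in slot $t$ a position $x_i(t)\in X$. In each slot, the live items may occupy at most $k$ distinct points. Before its first slot, an item is at its origin.

**Costs.** A schedule costs
$$\mathrm{cost}(x)=\sum_t\ \sum_{i\text{ alive in }t} w_i\,d\big(x_i(t-1),x_i(t)\big).$$
The minimum is $\mathrm{OPT}(\sigma)$. Splitting items would not lower it, since all pieces could follow the cheapest one. An algorithm is *$c$-competitive* if its (expected) cost is at most $c\cdot\mathrm{OPT}(\sigma)$ for every fixed $\sigma$.

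The retention weights of [1] are obtained by dividing the data of each slot into items with different lifetimes. For $k=1$, our objective is the routing and migration cost of [1] when both are proportional to one metric. We do not model link capacities or link-specific upload charges. If per-byte storage and processing prices differ by at most a factor $\theta$ within each slot, adding them changes a ratio $c$ to at most $\max\{c,\theta\}$.

We write $\mathrm{twr}_1=2$ and $\mathrm{twr}_{j+1}=2^{\mathrm{twr}_j}$.

## IV. A Discarding Game

Fix integers $q\ge0$ and $m\ge1$. The game is played on a finite probability space with measure $\mu$, whose outcomes the adversary may subdivide at any time. In each round the adversary offers two disjoint events, and the solver *discards* one of them.

For a set $J$ of discards, an outcome is *$J$-safe* if it lies in no member of $J$, or if it lies in at least $q$ discards overall. The *score* is the minimum, over $|J|\le m$, of the probability of being $J$-safe.

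**Lemma 1.** *There is $\delta(q,m)\in(0,1]$ such that the solver can keep the score at least $\delta(q,m)$ forever. Moreover, $1/\delta(2k+1,k^2)\le\mathrm{twr}_{O(k)}$.*

*Proof:* Take $\delta(0,m)=1$. For $q\ge1$, let $\delta'=\delta(q-1,m)$, $n=\lceil 2mq/\delta'\rceil$ and $\Lambda=n^q$.

Let $U$ be the set of outcomes in no discard. At first the solver discards the event with less measure inside $U$, which leaves at least half of $\mu(U)$. A *stage* ends when $\mu(U)$ is at most half of its value at the start of that stage. Throughout stage $j$, the score is at least $\mu(U)\ge4^{-j}$. The set $G_j$ of outcomes first discarded in a completed stage $j$ has $\mu(G_j)\ge4^{-j}$.

The solver changes strategy as soon as there is a probability measure $\nu\le q4^\Lambda\mu$ with two properties:

- every outcome in its support has been discarded;
- inside each existing discard, the outcomes discarded fewer than $q$ times have $\nu$-measure at most $\delta'/(2m)$.

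It then plays the strategy for $(q-1,m)$ under $\nu$, counting only new discards. For any $|J|\le m$, that strategy protects $\nu$-measure at least $\delta'$ against the new members of $J$. The old members remove at most $\delta'/2$ of it. Hence the score stays at least
$$\delta(q,m):=\delta'/(2q4^\Lambda).$$

It remains to show that the change occurs by the end of stage $\Lambda$. Suppose not. For $0\le h\le q$, divide these stages into consecutive *$h$-intervals* of $n^h$ stages. An outcome of $G_j$ belongs to the intervals that contain $j$. For $h<q$, call it *$h$-quiet* if none of its first $q$ discards occurs in its $(h+1)$-interval after the end of its $h$-interval. These $q$ time ranges are disjoint and exclude its first discard. So each such outcome is $h$-quiet for some $h$.

By averaging, there are $h$ and an $(h+1)$-interval $I$ for which the $h$-quiet outcomes have probability at least $1/q$ under $|I|^{-1}\sum_{j\in I}\mu(\cdot\mid G_j)$. Let $\nu$ be this measure conditioned on being $h$-quiet. Then $\nu\le q4^\Lambda\mu$, and each $h$-interval carries $\nu$-measure at most $q/n\le\delta'/(2m)$. At the end of $I$, an outcome of the support with fewer than $q$ discards has received all of them in its own $h$-interval. Thus $\nu$ has both properties at that time, a contradiction.

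For $m=k^2$ and $q\le2k+1$, each step of the recursion applies a bounded number of exponentials to $\max\{k,1/\delta'\}$. This gives the tower bound. □

Our algorithm will work with approximate probabilities, so we need a robust form of the strategy. A *position* $p$ is the joint law of the indicators of the discards so far. An *offer* $p'$ extends $p$ by a variable $\xi\in\{0,1,*\}$. Discarding $\{\xi=\beta\}$, for $\beta\in\{0,1\}$, gives the position $p'_\beta$.

**Lemma 2.** *There is a function $V$ on positions, 1-Lipschitz in total variation, such that $V\le\mathrm{score}$, the initial position has $V\ge\delta(q,m)$, and $\max_\beta V(p'_\beta)\ge V(p)$ for every offer $p'$ extending $p$.*

*Proof:* Let $V_0=\mathrm{score}$ and
$$V_{h+1}(p)=\min\Big\{\mathrm{score}(p),\ \inf_{p'}\max_\beta V_h(p'_\beta)\Big\}.$$
These functions decrease to a limit $V$. The score is 1-Lipschitz. Extending two positions by the same conditional law of $\xi$ preserves their distance, so every $V_h$ is 1-Lipschitz by induction. Also by induction, $V_h\ge\delta(q,m)$ at every position reached under the strategy of Lemma 1. All claims pass to the limit. □

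## V. The Online Algorithm

### A. Tracking a Hidden Schedule

Let $(\sigma,Z)$ be a random pair with a known, finitely supported law, where $Z$ is a schedule for $\sigma$. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the input revealed through slot $t$. We construct a deterministic *tracker*, which sees the input online and never sees $Z$. All its ties are broken by fixed rules.

The letter $C$ denotes constants that depend only on $k$. A nonnegative random quantity is *affordable* if its expectation is at most $C\,\mathbb E\,\mathrm{cost}(Z)$. Set
$$m=k^2,\quad q=2k+1,\quad \delta=\delta(q,m),\quad \tau=\frac{\delta}{16k^2},\quad \varepsilon=\frac{\delta\tau}{80q}.$$
Lemma 3 will give a constant $N$ determined by $k$ and $\varepsilon$. Then set
$$M=\lceil e^{74/\tau}\rceil,\quad K=10^4kM^2,\quad L=NM+N^2,\quad \eta=\min\{\varepsilon,\delta/(4L)\}.$$

In each slot the tracker groups the live items, updates $M$ candidate points per group, and selects at most $k$ sites among the candidates.

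### B. Grouping the Items

The live items are partitioned into *piles*, ordered by age. Pile $A$ has total volume $w(A)$, a center $c_A\in X$, and a radius $r_A$ from the finite set of distances in $X$, including 0. Let $p_A$ be the $\mathbb P_t$-law of $Z_i(t)$, where $i\in A$ is drawn in proportion to volume. Define
$$\ell_{c,r}(z)=\varepsilon r+\max\{d(z,c)-r,0\},\qquad \varphi_A=\int\ell_{c_A,r_A}\,dp_A,\qquad u_A=24\varphi_A/\varepsilon^2 .$$
Since $d(z,c)\le\ell_{c,r}(z)/\varepsilon$, Markov's inequality gives
$$p_A\big(B(c_A,u_A)\big)\ge1-\varepsilon/24,\qquad\text{and also}\quad r_A\le u_A. \tag{1}$$
The charges in Alg. 1 are used only in the analysis.

> **Algorithm 1** Updating the piles in slot $t$
>
> 1. Remove each expired item $i$ from its pile $A$, with charge $w_ir_A$. Delete empty piles. Stabilize.
> 2. For each new item $i$ in turn, add a youngest pile $\{i\}$ with center $o_i$ and radius 0, and stabilize.
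>
> To *stabilize*, apply the following operations until neither is possible.
>
> **Recenter.** Replace $(c_A,r_A)$ by a different pair $(c,r)$ if this lowers $\varphi_A$ by at least $\varepsilon\Delta/16$, where $\Delta=d(c_A,c)+r_A+r$. The charge is $w(A)\Delta$.
>
> **Merge.** Add a pile $A'$ to an older pile $A$ if $d(c_A,c_{A'})+r_A\le21u_{A'}$. Pile $A$ keeps its center, radius and age. The charge is $w(A')\big(d(c_A,c_{A'})+r_A+r_{A'}\big)$.

Stabilization terminates. Merges reduce the number of piles, and recentering strictly lowers $\varphi_A$ over a finite set of choices.

**Lemma 3.** *After stabilization, every pile satisfies $p_A(B(c_A,2r_A))\ge1-2\varepsilon$, and there are at most $N=2^{O(k/\varepsilon)}$ piles.*

*Proof:* Suppose more than $2\varepsilon$ of the mass lies beyond distance $2r_A$ from $c_A$. Let $r$ be the least distance from $c_A$ that exceeds $2r_A$. Changing the radius to $r$ lowers $\varphi_A$ by at least $\varepsilon(r-r_A)\ge\varepsilon r/2$. So Recenter applies, a contradiction.

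Next we show that
$$p_A(B(z,u))\ge1-\varepsilon/12\quad\Longrightarrow\quad d(c_A,z)+r_A\le7u. \tag{2}$$
We may decrease $u$ to a distance of $X$ without changing the ball. The ball meets $B(c_A,2r_A)$, so $d(c_A,z)\le2r_A+u$. Suppose $r_A>2u$, and recenter to $(z,u)$. The first term of the loss falls by at least $\varepsilon r_A/2$. The second term does not rise inside $B(z,u)$, and rises by at most $3r_A$ outside. So $\varphi_A$ falls by at least $\varepsilon r_A/4$, while $\Delta\le4r_A$. This contradicts stability. Hence $r_A\le2u$, and (2) follows.

Put $G_A=B(c_A,u_A)$. Since $Z(t)$ occupies at most $k$ points, disjoint sets $F_1,F_2,\dots$ and any piles $A_1,A_2,\dots$ satisfy
$$\sum_jp_{A_j}(F_j)\le k. \tag{3}$$
By (1), no $k+1$ of the balls $G_A$ are pairwise disjoint.

Now let piles $1,\dots,n$, oldest first, have pairwise intersecting balls. For $j<j'$, Merge does not apply, so
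$$21u_{j'}<d(c_j,c_{j'})+r_j\le2u_j+u_{j'}.$$
Thus the $u_j$ decrease, and $B(c_{j+1},3u_{j+1})$ contains $G_{j+1},\dots,G_n$. By (2), this ball has $p_j$-mass below $1-\varepsilon/12$. The sets $G_j\setminus B(c_{j+1},3u_{j+1})$ are therefore disjoint, and each has $p_j$-mass above $\varepsilon/24$. By (3), $n-1\le24k/\varepsilon$. Ramsey's theorem, applied to the intersection graph of the balls, gives $N$. □

**Lemma 4.** *The sum of all charges is affordable.*

*Proof:* Rank the piles from 1, oldest first. Ranks never exceed $N+1$, and the rank of a pile never increases. With $a=1056/\varepsilon^2$, let
$$\Phi=\sum_Aa^{\mathrm{rank}(A)}\sum_{i\in A}w_i\,\ell_{c_A,r_A}(Z_i).$$
This potential is nonnegative and starts at 0. Arrivals and moves of $Z$ raise it by at most $a^{N+1}\mathrm{cost}(Z)$ in total. An expiry lowers it by at least $\varepsilon$ times the charge. A recentering lowers $\mathbb E_t\Phi$ by at least $\varepsilon/16$ times the charge.

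After a merge, the items of $A'$ have average expected loss at most
$$r_A+d(c_A,c_{A'})+\varphi_{A'}/\varepsilon\le22u_{A'}=a\varphi_{A'}/2,$$
and their rank has dropped. So $\mathbb E_t\Phi$ falls by at least $a\,w(A')\varphi_{A'}/2=22w(A')u_{A'}$, which covers the charge. □

We divide the life of each pile into *blocks*. After Alg. 1, every pile $A$ without an open block opens one. This block $g$ has fixed parameters
$$W_g=w(A),\qquad c_g=c_A,\qquad \rho_g=2r_A,\qquad B_g=B(c_g,\rho_g).$$
It closes when its pile is recentered or merged into another pile. It also closes when the total volume that has joined or left the pile since the opening exceeds $\varepsilon W_g$. Blocks are called *lighter* or *heavier* according to $W_g$, with ties broken by opening order.

When $g$ opens, a *leader* is drawn from its pile in proportion to volume, using independent randomness. The draw is never revealed, and the tracker uses only its law. Let $Y_g(t)$ be the leader's position under $Z$, held constant after the leader expires. Block $g$ is *good* in slot $t$ if its leader is alive and $Y_g(t)\in B_g$. The good blocks have at most $k$ distinct values $Y_g(t)$. Let $y_g$ be the distance travelled by $Y_g$ while $g$ is open.

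**Lemma 5.** *Every open block is good with $\mathbb P_t$-probability at least $1-4\varepsilon$. The sum $\sum_gW_g(\rho_g+y_g)$ over all blocks is affordable.*

*Proof:* The leader has expired with probability at most $\varepsilon$. By Lemma 3, it is alive and outside $B_g$ with probability at most $2\varepsilon(1+\varepsilon)\le3\varepsilon$.

Every block closes, because all items eventually expire. The operations that close $g$ carry charges of at least $\varepsilon W_g\rho_g/2$, and each charge is used by at most two blocks. So Lemma 4 bounds $\sum_gW_g\rho_g$.

Given $(\sigma,Z)$, the expectation of $W_gy_g$ is what $Z$ pays for the initial items of $g$ while $g$ is open. An item belongs to one block at a time, so these amounts sum to at most $\mathrm{cost}(Z)$. □

### C. Candidate Points

Each block $g$ keeps a *pool* of $M$ labeled points in $B_g$, all initially at $c_g$. Let $v_g$ be the total distance they move.

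**Lemma 6.** *The pools can be maintained so that $\sum_gW_gv_g$ is affordable and the following holds in each slot. If $z\in B_g$ and $\mathbb P_t(d(Y_g(t),z)\le u)\ge\tau$, then a pool point of $g$ lies within $4u$ of $z$.*

*Proof:* Drop the index $g$. Let $n_y(s)$ count the pool points within distance $s$ of $y$, and put
$$\Psi(y)=\int_0^{2\rho}\ \sum_{l=n_y(s)+1}^{M}l^{-1/2}\,ds .$$
Then $0\le\Psi\le2\rho M$, and $\Psi$ is $M$-Lipschitz in $y$.

Suppose $(z,u)$ violates the condition. List the pool points $z_1,\dots,z_M$ by their distances $d_1\le\dots\le d_M$ from $z$, so that $4u<d_l\le2\rho$. Let $\Delta_l(y)$ be the change of $\Psi(y)$ when $z_l$ moves to $z$, and let
$$Q(y)=\sum_l\frac{\Delta_l(y)}{\sqrt l\,d_l}.$$

First let $d(y,z)\le u$. The move decreases no $n_y(s)$. For $u\le s<d_l-u$, it increases $n_y(s)$ from a value below $l$. So $\Delta_l(y)\le-d_l/(2\sqrt l)$, and $Q(y)\le-\frac12\ln M$.

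We claim that $Q(y)\le36$ for every $y$. Put $e_l=d(y,z)-d(y,z_l)\le d_l$ and $n(x)=|\{l:e_l\ge x\}|$. The substitution $s=d(y,z)-x$ gives
$$Q(y)\le\int_0^\infty\sum_{l:\,e_l\ge x}\frac{dx}{\sqrt{l\,n(x)}\;d_l}.$$
Fix an integer $j$ and consider the terms with $2^j\le l/n(x)<2^{j+1}$. Each is at most $2^{-j/2}/(n(x)d_l)$. If there are any, let $x^*>0$ be the largest $x$ that has one, let $l^*$ be its index, and let $n^*=n(x^*)$.

- Where $n(x)\ge2n^*$, these terms have $l>l^*$, and hence $d_l\ge x^*$. There are at most $n(x)\min\{1,2^{j+1}\}$ of them at each $x\le x^*$. They contribute at most $2\cdot2^{-|j|/2}$.
- Where $n(x)<2n^*$, at most $n^*\min\{2,2^{j+2}\}$ indices occur in total, because the sets $\{l:e_l\ge x\}$ are nested. Each index contributes at most $2^{-j/2}/n^*$, since it occurs only for $x\le d_l$. They contribute at most $4\cdot2^{-|j|/2}$.

The claim follows from $6\sum_{j\in\mathbb Z}2^{-|j|/2}<36$.

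Thus $\mathbb E_tQ(Y(t))\le-\frac\tau2\ln M+36\le-1$. So some $l$ has $\mathbb E_t\Delta_l(Y(t))\le-d_l/M$. Make that move, and repeat until no violation remains. This terminates because $X$ is finite and $\mathbb E_t\Psi(Y(t))$ strictly decreases. Summing the changes of potential gives $\mathbb E\,v\le M^2(2\rho+\mathbb E\,y_g)$, conditionally on the history at the opening. Apply Lemma 5. □

### D. Records

Sites are selected from stored *records*, each with a fixed *size*. A record is replaced only when its size can be paid for. Distances between sets of labels refer to the current pool points, unless stated otherwise.

**Nodes.** Each block $g$ has a binary tree of label sets, whose root contains all $M$ labels. When a set $S$ is built, its *scale* $D_S$ is the minimum of its diameter and the scale of its parent, if any. If $D_S=0$, it is a leaf.

Otherwise $S$ is a *node record* of size $W_gD_S$. Remove a longest edge from a minimum spanning tree of $S$. This gives two *sides* $S^0,S^1$ at distance at least $D_S/M$, and these are built as its children. Define $\xi_S=\beta$ if $Y_g$ is within $D_S/(4M)$ of $S^\beta$ in the slot when $S$ is built. If there is no such $\beta$, let $\xi_S=*$.

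Call $S$ *steady* if $Y_g$ has travelled at most $D_S/(20M)$ since $S$ was built. After the pool update of each slot, $S$ and its subtree are rebuilt if either

1. the pool of $g$ has moved more than $D_S/(20M)$ in total since $S$ was built, or
2. $\mathbb P_t(S\text{ is steady})<1-\eta$.

The scale of $S$ is the original diameter of $S$ or of one of its ancestors. Every current node therefore satisfies
$$D_S/2<\operatorname{diam}S\le2D_S,\qquad d(S^0,S^1)\ge0.95D_S/M,\qquad D_S\le2\rho_g. \tag{4}$$
The points of a leaf coincide. If $S$ is steady, the triangle inequality gives
$$d(Y_g(t),S^\beta)\le\frac{D_S}{10M}\ \Longrightarrow\ \xi_S=\beta\ \Longrightarrow\ d(Y_g(t),S^\beta)\le\frac{0.35D_S}{M}. \tag{5}$$

**Tests.** Each pair of open blocks $g,h$, with $g$ lighter, has a *test record*. Its scale is $s_{gh}=K\min\{\rho_g,\rho_h\}$ and its size is $W_gs_{gh}$. It stores the positions of both pools. It is rebuilt when the two pools have moved more than $s_{gh}/2$ in total since it was built.

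**Stored laws.** There are at most $L$ records at a time. Order them by decreasing size, breaking ties by order of creation. Parents then precede their children.

Each node $S$ stores a joint law of the variables $\xi_{S'}$, for all nodes $S'$ of all blocks up to and including $S$. This law is *refreshed* to the current $\mathbb P_t$-law in three cases: when $S$ is built, when the set of preceding nodes changes, and when the two laws differ by more than $\eta$ in total variation.

A *change* is the creation, deletion or refreshing of a record. Its size is that of the record.

**Lemma 7.** *The total size of all changes is affordable.*

*Proof:* Every record is eventually deleted, so we first bound deletions.

A block has fewer than $M$ nodes at a time. The scales of its nodes deleted by rule 1 sum to at most $20M^2v_g$. When rule 2 deletes $S$ in slot $t$, the $\mathbb E_t$-expected travel of $Y_g$ since $S$ was built is at least $\eta D_S/(20M)$. So these scales sum, in expectation, to at most $20M^2\,\mathbb E\,y_g/\eta$. Each such deletion also removes fewer than $M$ descendants, of no larger scale. Closing the block removes total scale at most $2M\rho_g$.

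A rebuilt test has size at most twice the pool movement that caused the rebuilding, weighted by $W_g$ and $W_h$. Each block is in fewer than $N$ tests at a time. Closing a block $g$ removes tests of total size at most $NKW_g\rho_g$. By Lemmas 5 and 6, creations and deletions are affordable.

Each creation or deletion causes at most $L$ refreshes of the first two kinds, of no larger size. Between consecutive such refreshes of $S$, the stored law concerns one fixed random vector with at most $3^L$ values. Its conditional law is a martingale in the unit simplex. Each refresh of the third kind is a stopping time, at which this martingale has moved by Euclidean distance more than $\eta3^{-L/2}$ since the previous refresh. Martingale increments are orthogonal, so the expected number of these refreshes in the period is at most $3^L/\eta^2$. □

### E. Selecting the Sites

Alg. 2 is run afresh in each slot. Each block descends its tree until it reaches a leaf or starts to follow a heavier block.

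> **Algorithm 2** Site selection in slot $t$
>
> 1. Make every open block $g$ *active*, and let $H_g$ be its root.
> 2. Scan the records in order.
>    - **Node $S$ of block $g$.** Skip it unless $g$ is active and $H_g=S$. In that case $g$ *plays* $S$: it chooses $\beta$, discards the event $\{\xi_S=\beta\}$, and sets $H_g=S^{1-\beta}$.
>      - If some $\beta\in\{0,1\}$ has stored probability below $\tau$, choose it.
>      - Otherwise the discard is *registered*. The stored law of $\xi_S$ and of the earlier registered discards is an offer $p'$. Choose $\beta$ to maximize $V(p'_\beta)$.
>    - **Test of $g$ and a heavier block $h$.** Suppose that $g$ is active, that $h$ is active or was frozen by a test of scale at most $s_{gh}$, and that $d(H_g,H_h)\le s_{gh}$ in the stored positions. Then *freeze* $g$ and let it *follow* $h$.
> 3. For an active block $g$, let $x_g$ be the point of the leaf $H_g$. A frozen block takes the point of the block it follows. Place all items of $g$'s pile at $x_g$.

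We first show that at most $k$ blocks stay active. In the next two lemmas, probabilities refer to $\mathbb P_t$ and $Y_g=Y_g(t)$. At a given moment of the scan, say that $g$ *avoids* $h$ if $d(H_g,c_h)>210M\rho_h$. This property persists, because $H_g$ only shrinks. A set of blocks is *separated* if, in every pair, one block avoids the other.

**Lemma 8.** *(a) If $k+1$ blocks are separated at some moment, then some $m$ or fewer discards registered by that moment cover probability at least $1-\delta/4$.*

*(b) If distinct blocks $g,h$ play nodes $S,S'$, respectively, then $\operatorname{diam}(S\cup S')>s_{gh}/2$.*

*Proof:* (a) Let $g$ avoid $h$, and let $E=\{Y_g\in B_g\cap B_h\}$. Suppose $E$ has probability at least $\tau$. Apply Lemma 6 with $z\in B_g\cap B_h$ and $u=2\rho_h$. It gives a pool point of $g$ within $9\rho_h$ of $c_h$.

Its label is not in $H_g$, so it was dropped when $g$ played some node $S\supseteq H_g$. By (4), $D_S\ge100M\rho_h$. On $E$, the point $Y_g$ is within $10\rho_h\le D_S/(10M)$ of the dropped side. By (5), all but probability $\eta$ of $E$ lies in the discard at $S$. An unregistered discard has probability at most $\tau+\eta$. In every case, at most one registered discard covers $E$ up to probability $2\tau$.

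If all $k+1$ blocks are good, two of them have $Y_g=Y_h\in B_g\cap B_h$. There are at most $m$ pairs. So the uncovered probability is at most $4\varepsilon(k+1)+2\tau m\le\delta/4$.

(b) Let $g$ be the lighter block, let $s=s_{gh}$, and suppose the diameter is at most $s/2$. By (4), $D_S,D_{S'}<s$. So the test precedes $S$, and at the test $g$ is active with $H_g\supseteq S$.

At that moment, $H_h$ either contains $S'$ or is contained in it. If $h$ is already frozen, this happened after it played $S'$, by a test of scale at most $D_{S'}<s$. The current distance between $H_g$ and $H_h$ is at most $s/2$, so the stored distance is at most $s$. Hence $g$ is frozen before it plays $S$, a contradiction. □

**Lemma 9.** *Alg. 2 uses at most $k$ sites.*

*Proof:* Stored offers are within $\eta$ of the true ones. By Lemma 2, each registered discard lowers $V$ of the true position by at most $2\eta$. So the true score of the registered discards is always at least $\delta-2\eta L\ge\delta/2$.

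We prove the following by induction on $l$, the case $l=0$ being trivial.

$(*_l)$ Any $m$ or fewer of the first $l$ registered discards leave probability more than $\delta/4$ uncovered.

The *clean part* of a discard is the part on which its block is good and its node is steady. For a registered discard, the clean part has probability at least $\tau-4\varepsilon-2\eta\ge\tau/2$. The remaining part has probability at most $5\varepsilon$.

*Claim: under $(*_{l-1})$, no outcome lies in the clean parts of $2k$ of the first $l-1$ registered discards.*

Suppose some outcome does, and fix it. These discards belong to distinct blocks. Indeed, a later node played by the same block lies in the retained side of the earlier node $S$ and has no larger scale. By (5), $Y_g$ would be within $0.35D_S/M$ of both sides of $S$, contrary to (4).

For each of these $2k$ blocks $g$, let $S_g$ be its node and $D_g$ the scale of that node. Consider the moment just after registered discard $l-1$. By (4) and (5),
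$$S_g\subseteq B(Y_g,3D_g),\qquad d(Y_g,H_g)\ge D_g/(2M). \tag{6}$$
The points $Y_g$ take at most $k$ values. Fix a minimum spanning tree on those values.

Call $g$ *exceptional* if it fails to avoid another of these blocks, $h$, with $\rho_h\le\rho_g$. In that case
$$\operatorname{diam}(S_g\cup S_h)\le2D_g+(210M+2)\rho_h,$$
so Lemma 8(b) gives $D_g\ge2000M^2\rho_h$. Some point of $H_g$ is within $(210M+1)\rho_h\le D_g/(4M)$ of $Y_h$. By (6),
$$D_g/(4M)\le d(Y_g,Y_h)\le4D_g .$$

Assign to $g$ a longest edge on the tree path from $Y_g$ to $Y_h$, and let $\lambda$ be its length. Then $\lambda\le d(Y_g,Y_h)\le k\lambda$, so $\lambda\le8\rho_g$ and $D_g\le4Mk\lambda$. All of $S_g$ is therefore within $13Mk\lambda$ of each end of this edge.

If two exceptional blocks $g,g'$ were assigned the same edge, we would have
$$\operatorname{diam}(S_g\cup S_{g'})\le26Mk\lambda\le208Mk\min\{\rho_g,\rho_{g'}\},$$
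contrary to Lemma 8(b). Hence at most $k-1$ blocks are exceptional. At least $k+1$ blocks remain, and they are separated. Lemma 8(a) now contradicts $(*_{l-1})$, which proves the claim.

By the claim, no outcome lies in $q=2k+1$ clean parts among the first $l$ registered discards. Thus $l\le2q/\tau$. The probability of lying in $q$ or more of these discards is then at most $5\varepsilon l\le\delta/8$. Since the score is at least $\delta/2$, any $m$ of them leave at least $3\delta/8$ uncovered. This proves $(*_l)$.

Finally, let $g,h$ both be active at the end, with $\rho_h\le\rho_g$. Their test failed on the distance condition, so $d(H_g,H_h)>K\rho_h/2$. Since $H_h\subseteq B_h$, block $g$ avoids $h$. The active blocks are thus separated. By Lemma 8(a) and $(*_l)$ for the last $l$, there are at most $k$ of them. □

**Lemma 10.** *Every block satisfies $d(x_g,c_g)\le C\rho_g$. If $g$ is active once all records of size greater than $R\ge0$ have been scanned, then $x_g$ is within $CR/W_g$ of every point that $H_g$ has at that moment.*

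*Proof:* Suppose a test of scale $s$ makes $g$ follow $h$. At that moment $H_g$ is a leaf or an unscanned node, so its diameter is at most $2s$. The same holds for $H_h$ if $h$ is active, because $W_h\ge W_g$. It also holds if $h$ was frozen earlier, because that test had scale at most $s$. So all points of $H_g$ are within $6s$ of all points of $H_h$.

If $h$ is frozen later, the scale of that test is at most $sW_g/W_h\le s$. Scales therefore do not increase along a chain of followed blocks. Hence $x_g$ is within $6Ns$ of every point of the final $H_g$.

The first statement follows from $s\le K\rho_g$. For the second, $H_g$ has diameter at most $2R/W_g$ at the stated moment, and any later test that freezes $g$ has $s\le R/W_g$. If $g$ is never frozen, both statements follow from $x_g\in H_g\subseteq B_g$. □

**Theorem 1.** *The tracker outputs a schedule of expected cost at most $c(k)\,\mathbb E\,\mathrm{cost}(Z)$, where $c(k)\le\mathrm{twr}_{O(k)}$. Its decision in slot $t$ depends only on the input through slot $t$ and on the $\mathbb P_s$-laws of $(Z(1),\dots,Z(s))$ for $s\le t$.*

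*Proof:* Feasibility is Lemma 9, and the statement on dependence holds by construction.

First consider an item that is new or changes block. By Lemma 10, its position is always within $Cr_A$ of the center of its pile $A$. If it was recentered or merged into another pile in this slot, its cost is at most $C$ times its share of the charges. Otherwise its center and radius are unchanged, and it belongs to a newly opened block $g$. Such items together cost at most $CW_g\rho_g$. By Lemmas 4 and 5, these costs are affordable.

Now let $g$ be open in both slots $t-1$ and $t$. The items that stay in it have volume at most $2W_g$. Let $R_t$ be the largest size of a change in slot $t$, or 0 if there is none. The two scans act identically on the records of size greater than $R_t$.

At that point, the chain of followed blocks leads from $g$ to the same active block $h$ in both scans, possibly $h=g$. It has $W_h\ge W_g$ and the same label set $H_h$ in both. Let $v_h(t)$ be its pool movement in slot $t$. By Lemma 10,
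$$W_g\,d\big(x_g(t-1),x_g(t)\big)\le CR_t+W_hv_h(t).$$
There are at most $N$ blocks at a time, so Lemmas 6 and 7 make the total affordable.

All constants are obtained from $k$ and $1/\delta$ by a bounded number of exponentials. Lemma 1 gives the bound on $c(k)$. □

### F. The Competitive Ratio

The last step follows the argument of Celli *et al.* [11].

**Theorem 2.** *For every $k\ge1$ and every finite metric space, $k$-site data migration has a deterministic $f(k)$-competitive online algorithm, where $f(k)=c(k)^2\le\mathrm{twr}_{O(k)}$.*

*Proof:* Fix a finite set $\mathcal I$ of inputs, padded with empty slots to a common length. There are finitely many deterministic online algorithms on $\mathcal I$. For any distribution on $\mathcal I$, apply Theorem 1 with $Z$ an optimal schedule. This gives an algorithm with $\mathbb E[\mathrm{cost}-c(k)\mathrm{OPT}]\le0$. By the minimax theorem, one randomized online algorithm $\mathcal R$ has expected cost at most $c(k)\mathrm{OPT}(\sigma)$ for every $\sigma\in\mathcal I$.

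For each $\sigma\in\mathcal I$, run the tracker with the input fixed to $\sigma$ and with $Z=\mathcal R(\sigma)$. Its cost is at most $c(k)^2\mathrm{OPT}(\sigma)$. Because $\mathcal R$ is online, the law of $(Z(1),\dots,Z(t))$ depends only on the input through slot $t$. By Theorem 1, so does the tracker's decision. These runs therefore form one deterministic online algorithm on $\mathcal I$.

A deterministic online algorithm on all inputs chooses one of finitely many placements for each input prefix. The product of these finite sets is compact. The required bound for one input is a closed condition, and we have shown that any finitely many of these conditions hold together. Hence all of them do. □

## VI. A Lower Bound

Consider $j$ servers, each in its own metric space. A request names between 1 and $n$ points in total across the spaces. It is served when some server stands on a named point of its own space, and the cost is the total distance moved. We call this the *$(j,n)$-server problem*. Generalized $j$-server is the special case in which $n=j$ and one point is named per space.

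**Lemma 11.** *Let $k\ge j+n-1$. Suppose that on every finite metric space, $k$-site data migration has an online algorithm of cost at most $c\cdot\mathrm{OPT}+b$, where $b$ may depend on the space. Then the $(j,n)$-server problem on arbitrary metric spaces has one of cost at most $c\cdot\mathrm{OPT}+1$. If $b$ is always 0, no additive term is needed. The statement holds for deterministic algorithms, and in expectation for randomized ones.*

*Proof:* Fix a finite family of request sequences. Restrict each space to its starting point and its named points. Let $\Delta$ exceed the largest diameter times the largest sequence length. Form $X$ from these $j$ spaces and $k$ dummy points, with distance $\Delta$ between different parts.

In the first slot, an item of volume 1 arrives at each starting point, and it lives to the end. Each request then occupies one slot. Pad its named points with dummy points to exactly $k-j+1$ points. At each of them, create an item that lives for this slot only. Give it a volume so large that any move costs at least $\Delta$.

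Suppose the short-lived items stay at their origins and the $j$ unit items stay in their own spaces. Then at most $k$ sites are used exactly when some unit item stands on a named point. So the optimal migration cost is at most the optimal server cost.

Conversely, let the servers copy the unit items of the migration algorithm. If that algorithm ever moves a short-lived item, or moves a unit item out of its space, it pays at least $\Delta$. This covers serving the current and all remaining requests arbitrarily. Scaling all volumes up reduces the additive term to at most 1.

We may make the server algorithm lazy, moving at most one server per request, to a named point. By the triangle inequality this does not increase its cost. A lazy algorithm has finitely many choices at each prefix, so compactness removes the restriction to a finite family, as in Theorem 2. For randomized algorithms, use the compact set of consistent distributions on the choices along each prefix. □

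**Theorem 3.** *Let $k\ge3$ and $j=\lceil k/2\rceil$. No ratio below $\mathrm{twr}_j-1$ is achievable deterministically for $k$-site data migration on all finite metric spaces. No ratio below $c_0\,\mathrm{twr}_{j-1}$ is achievable with randomization, where $c_0>0$ is an absolute constant. Both statements hold even if an additive constant is allowed.*

*Proof:* Theorems 1.2 and 1.4 of [11] state these two lower bounds for generalized $j$-server with $j\ge2$. They allow additive constants, and the randomized bound is against an oblivious adversary. Apply Lemma 11 with $n=j$, noting that $2j-1\le k$. □

Combining Lemma 11 with Theorem 2 gives an upper bound as well.

**Corollary 1.** *The $(j,n)$-server problem has a deterministic $f(j+n-1)$-competitive algorithm on arbitrary metric spaces.*

The case of one point per space recovers the competitiveness theorem of [10], [11], with a taller tower than that of [11]. Taking $j$ copies of one space covers metrical service systems with multiple servers, where one of $j$ servers must reach a requested set of bounded size. That problem is described in [5] as having known competitive algorithms only on the uniform metric.

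## VII. Concluding Remarks

When transfers cost volume times distance, arriving and expiring data can be kept on $k$ sites online within a factor of the optimum that depends only on $k$. The best such factor is a tower of height $\Theta(k)$. Our algorithm is obtained through minimax and compactness, and its constants are very large even for small $k$. Theorem 3 shows that moderate guarantees for large $k$ need further assumptions, for example on the metric or the expiry pattern. Link capacities and unbounded price differences between data centers are not covered here.

## References

[1] L. Zhang, C. Wu, Z. Li, C. Guo, M. Chen, and F. C. M. Lau, "Moving Big Data to The Cloud: An Online Cost-Minimizing Approach," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 12, 2013.

[2] D. L. Black and D. D. Sleator, "Competitive Algorithms for Replication and Migration Problems," Carnegie Mellon University, Tech. Rep. CMU-CS-89-201, 1989.

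[3] J. Westbrook, "Randomized Algorithms for Multiprocessor Page Migration," *SIAM J. Comput.*, vol. 23, no. 5, 1994.

[4] Y. Bartal, M. Charikar, and P. Indyk, "On Page Migration and Other Relaxed Task Systems," *Theoret. Comput. Sci.*, vol. 268, no. 1, 2001.

[5] C. Coester, Y. Huang, and M. Mitzenmacher, "Competitive Online Clustering with Movement Cost," arXiv:2610.22824.

[6] B. Moseley, H. Newman, and K. Pruhs, "Online $k$-Median with Consistent Clusters," arXiv:2303.15379.

[7] N. Buchbinder, R. Levin, and Y. Yang, "Competitively Consistent Clustering," arXiv:2508.10800.

[8] E. Koutsoupias and D. S. Taylor, "The CNN Problem and Other $k$-Server Variants," *Theoret. Comput. Sci.*, vol. 324, 2004.

[9] R. Sitters and L. Stougie, "The Generalized Two-Server Problem," *J. ACM*, vol. 53, no. 3, 2006.

[10] M. Bienkowski, "Generalized $k$-Server Is Competitive on Arbitrary Metrics," arXiv:2612.37671.

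[11] A. Celli, V. Cini, N. Draganić, M. Eliáš, Y. Huang, P. Lou, G. Malavolta, E. Orsini, and L. Sanità, "A Competitive Algorithm for Generalized $k$-Server," arXiv:2612.40044.

[12] R. Koenker and G. Bassett, "Regression Quantiles," *Econometrica*, vol. 46, no. 1, 1978.

[13] P. Raghavan and M. Snir, "Memory versus Randomization in On-line Algorithms," *IBM J. Res. Dev.*, vol. 38, no. 6, 1994.
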